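# What a Four-Arm Trial Can Falsify about Separable Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Separable effects are identified from a two-arm trial under the dismissible component conditions. A main argument for using them is that a future trial of the treatment components could refute these conditions. We determine exactly which violations such a trial can detect when no model links the covariate strata. A violation is detectable if and only if it contradicts the individual-level decomposition of the treatment or occurs in a stratum of positive probability. Thus, with one continuous baseline covariate, no valid test detects an unmeasured common cause of the two events, whatever the sample size and the assignment rule. We also find the best attainable error, up to constants in the exponent, for every sample size, every covariate distribution and every alternative with probabilities bounded away from zero. For two or three arms we give the implications that remain testable in closed form. Time-varying covariates can remove all of them: even when every variable is binary, a violation that starts after about $\log_2 n$ visits can be invisible to a trial of $n$ patients. With such covariates, a known bound on overlap restores exactly four linear inequalities per history.

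## 1. Introduction

A separable effect is the effect of one component of a treatment while the other is held fixed. Suppose, for example, that a prostate cancer drug has a component $A_Y$ intended to act on cancer death and a component $A_D$ that acts on death from other causes. Half of the patients smoke, smoking is not recorded, and $A_Y$ is in fact inert. The risk of the competing death is 0.1, except that $A_D$ raises it to 0.6 in smokers. Among those who escape it, the risk of cancer death is 0.5 in smokers and 0.1 in the others. The true separable direct effect is zero. Yet the g-formula of Stensrud, Young, Didelez, Robins and Hernán [1], applied to a trial of the whole drug, gives $0.9\times 0.145/0.65-0.27\approx-0.07$.

The error arises because smoking violates the dismissible component conditions. Following Robins and Richardson [2] and Didelez [3], the authors of [1] point out that these conditions could be tested by randomizing $A_Y$ and $A_D$ separately. This prospect is a main reason for preferring separable effects to cross-world estimands [4, 5].

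In our example, the four-arm trial would find a cancer hazard of 0.30 without $A_D$ and 0.22 with it. However, the conditions concern hazards given the measured covariates $L$. The same difference would appear if smoking were a function of $L$, and then the conditions would hold. Although they are a property of the four-arm distribution, it does not follow that a trial of finite size can refute them.

Existing theory points both ways. Conditional independence given a continuous variable cannot be tested without further assumptions [6, 7]. Kim et al. [8] relate this hardness to the probability of ties, and Sutherland [9] studies pointwise validity. On the other hand, conditional independence can be tested when the assignment probabilities are known [10]. Neither result settles our question, because the assignment probabilities are known at baseline, while the conditions concern survivors.

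Here we show that the trial has two sources of information and no others. The first is a set of linear inequalities that hold under arbitrary unmeasured confounding. The second is the comparison of patients with identical covariates. We quantify both, with matching upper and lower bounds for each alternative, and then determine the inequalities in several settings.

Our negative results hide a confounder in the fine structure of $L$, a device used by Robins and Ritov [11] and by Shah and Peters [6]. The new contributions are the exact boundary between detectable and undetectable violations, the two-sided error bounds, and the explicit results with time-varying covariates. Our inequalities extend Pearl's instrumental inequality [12] to event histories. Related restrictions have been derived for full mediation [13], for the Roy model [14], and for competing risks under an Archimedean copula [15].

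Sections 2–4 describe the data, the conditions and the tests. Section 5 contains the main theorems, Section 6 gives the explicit inequalities and an example, and Section 7 discusses their scope. Proofs are in the appendices.

## 2. Observed data structure

Let $L$ denote the baseline covariates, with values in a standard Borel space, and put $\pi_l=\Pr(L=l)$. A value with $\pi_l>0$ is an *atom*. We call $L$ *continuous* if it has no atoms, which is so as soon as one coordinate has a continuous distribution.

Each patient is assigned to an arm $a=(a_Y,a_D)$ in a set $\mathcal A\subseteq\{0,1\}^2$. For $k=1,\dots,K+1$, let $D_k$ and $Y_k$ indicate the competing event and the event of interest by interval $k$, with $D_k$ recorded first. Time-varying covariates with finitely many values may also be recorded, in a fixed order. Recording stops at the first event, and nobody is lost to follow-up.

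The possible histories form a finite tree with root $\emptyset$. We write $hv$ for the history $h$ followed by the value $v$, and $\Omega$ for the set of complete histories. We write $h\preceq\omega$ if $\omega$ begins with $h$. Each incomplete history has an *owner* $o(h)\in\{Y,D\}$, the component that is allowed to act on the next variable. Thus $Y$ owns the indicators $Y_k$, $D$ owns the indicators $D_k$, and the covariates are divided between them as in [4].

A *stratum law* is a family $q=(q_a)_{a\in\mathcal A}$ of distributions on $\Omega$, and $q_a(h)$ is the probability of beginning with $h$ in arm $a$. We regard stratum laws as vectors and use Euclidean distance. A *population* $Q$ consists of a distribution of $L$ and a measurable family of stratum laws $q_l$.

## 3. Decomposition and dismissible component conditions

A stratum law satisfies the **dismissible component conditions** if there are transition probabilities $\lambda_h$ such that

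$$
q_a(\omega)=\prod_{hv\preceq\omega}\lambda_h(v\mid a_{o(h)})\qquad\text{for all }a,\omega. \tag{1}
$$

Let $\mathcal D$ be the set of these laws. Without time-varying covariates, (1) expresses conditions $\Delta1$ and $\Delta2$ of [1]. With them, it expresses the conditions of [4].

Let $\omega^a$ be a patient's counterfactual history in arm $a$. The **decomposition condition** is that

$$
h\preceq\omega^a,\quad h\preceq\omega^{a'},\quad a_{o(h)}=a'_{o(h)}
\quad\Longrightarrow\quad \omega^a\text{ and }\omega^{a'}\text{ take the same value after }h. \tag{2}
$$

Without time-varying covariates, this is the pair of conditions (3) and (4) in [1]. It places no restriction on unmeasured common causes. Let $\mathcal C$ be the set of stratum laws that are the margins of some random family $(\omega^a)_{a\in\mathcal A}$ satisfying (2).

**Lemma 1.** *The set $\mathcal C$ is a polytope and is the convex hull of $\mathcal D$. Every member of $\mathcal D$ with positive entries lies in the relative interior of $\mathcal C$.*

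The first statement is the familiar equivalence of deterministic and stochastic hidden variable models [16]. It shows that $q_l\in\mathcal C$ whenever the dismissible component conditions hold given $L$ and some unmeasured baseline variable.

## 4. Definition of falsifiability

A *design* enrolls $n$ patients with independent covariates from the population. It may choose each patient's arm by any randomized rule that uses all $n$ covariate values and the complete records of earlier patients. Given this information, a patient with covariates $l$ in arm $a$ has a history drawn from $q_{l,a}$.

Fix $\alpha\in(0,1)$. A *null population* has $q_l\in\mathcal D$ for every $l$. A test is *valid* if its rejection probability is at most $\alpha$ in every null population. Let $\beta_n(Q)$ be the infimum of the type II error at $Q$ over all designs and valid tests.

Requiring validity only under positivity would give the same tests. Indeed, mixing each $\lambda_h$ with a small multiple of the uniform distribution changes the law of the trial arbitrarily little in total variation. Our negative results also hold if the distribution of $L$ is known.

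## 5. Falsification of the dismissible component conditions

### 5.1. Which violations can be detected

Call $Q$ *concealed* if $q_l\in\mathcal C$ for almost every $l$ and $q_l\in\mathcal D$ at every atom.

**Theorem 1.**

*(a) If $q_l\in\mathcal C$ for almost every $l$, then in every design, every valid test has power at most*

$$
\alpha+\binom n2\sum_{l:\ q_l\notin\mathcal D}\pi_l^2. \tag{3}
$$

*In particular, the power against a concealed population is at most $\alpha$ for every $n$.*

*(b) Under equal-probability randomization, there is one sequence of valid tests whose power tends to one against every population that is not concealed.*

When $L$ is continuous, the dismissible component conditions therefore have exactly the same testable content as the decomposition condition. What they add to it is the absence of unmeasured confounding, and this part cannot be refuted.

Some failures of the decomposition are concealed too. Consider four arms without time-varying covariates, and a law in $\mathcal D$ with positive entries. Every sufficiently close law belongs to $\mathcal C$, provided that $\Pr(D_1=1)$ does not depend on $a_Y$ (Appendix A). With continuous $L$, the undetectable violations thus fill a neighborhood that does not shrink with $n$.

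### 5.2. How many patients are needed

Let $\varepsilon(l)$ be the distance from $q_l$ to $\mathcal C$, and $\delta(l)$ its distance to $\mathcal D$. Define

$$
I_n(Q)=n\,E\{\varepsilon(L)^2\}+\sum_{l:\ \pi_l>0}\delta(l)^2\min\{n\pi_l,\,(n\pi_l)^2\}. \tag{4}
$$

**Theorem 2.** *Suppose that $q_{l,a}(\omega)\ge\eta>0$ for all $l,a,\omega$. There are constants $c_1,c_2>0$, depending only on $\eta$, the tree and $\mathcal A$, such that for every distribution of $L$ and every $n\ge2$,*

$$
\exp\left\{-\frac{c_2I_n(Q)+\log2}{1-\alpha}\right\}\ \le\ \beta_n(Q)\ \le\ \frac1\alpha\exp\{-c_1I_n(Q)\}.
$$

*Moreover, $\beta_n(Q)\ge1-\alpha-\{c_2I_n(Q)\}^{1/2}$.*

Along any sequence of such populations, power can tend to one if and only if $I_n\to\infty$. Every patient contributes to the first term of (4). Only patients who share their covariates with another patient contribute to the second.

The upper bound is attained under simple randomization, either by testing a linear inequality or by a statistic of stratified log-rank type. Adaptive assignment can therefore improve only the constants.

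For example, suppose that $L$ has $m$ equally likely values and that confounding produces a violation of size $\delta$ in each stratum. The required sample size is then of order $\max\{\delta^{-2},\sqrt m/\delta\}$.

### 5.3. Consequences for estimation

One might instead compare a confidence interval from the original trial with the result of the future trial. Let $\psi(Q)$ be a counterfactual risk, or a separable effect on the additive scale, in a four-arm population.

**Corollary 1.** *Consider any design, including one that uses only the arms $(0,0)$ and $(1,1)$. Suppose that a closed confidence set covers $\psi$ with probability at least $1-\alpha$ in every null population. Then it does so in every population with continuous $L$ and $q_l\in\mathcal C$ for almost every $l$.*

Such an interval is already wide enough to allow for arbitrary unmeasured confounding. Comparing it with a future trial cannot expose that confounding.

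## 6. Testable implications of the decomposition

### 6.1. Two or three arms

Take two arms that differ in one component, and label their laws $q_0$ and $q_1$. Call a history *free* if that component owns it. Put $c(\omega)=\min\{q_0(\omega),q_1(\omega)\}$ for complete histories, and work backwards. If $h$ is not free, set

$$
c(h)=\sum_v c(hv).
$$

If $h$ is free, set

$$
c(h)=\min\Big\{q_0(h),\ q_1(h),\ \min_v\big[c(hv)+q_0(h)-q_0(hv)+q_1(h)-q_1(hv)\big]\Big\}. \tag{5}
$$

**Theorem 3.** *Among all joint distributions with margins $q_0,q_1$, the smallest possible proportion of patients who violate (2) is $1-c(\emptyset)$. Hence the two-arm law is in $\mathcal C$ if and only if $c(\emptyset)=1$. A three-arm law is in $\mathcal C$ if and only if this holds for both pairs of arms that differ in one component.*

Suppose that the arms differ in $A_D$ and that there are no time-varying covariates. Let $f_b(j)$ be the probability that the event of interest occurs in interval $j$ in arm $b$. The recursion becomes

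$$
1-c(\emptyset)=\max_{b\in\{0,1\},\ 0\le k\le K+1}\Big[\sum_{j=1}^k\{f_b(j)-f_{1-b}(j)\}^+-\Pr\nolimits_{1-b}(D_k=1)\Big], \tag{6}
$$

where $D_0=0$. In words, any deficit of events of interest in one arm must be covered by competing events that have already occurred in that arm.

This also applies to the original two-arm trial. The hypothesis that treatment does not change the conditional hazard of $Y$ says that the whole treatment acts like $A_D$. With continuous $L$, a valid test can have power against it precisely when (6) is positive on a set of strata of positive probability. In that case the direct effect is established without any assumption about unmeasured common causes.

### 6.2. Four arms with time-varying covariates

Suppose that the variable following $h$ satisfies its dismissible component condition, with transition probabilities $\lambda_h$. Call it *diffuse* if

$$
\lambda_h(v\mid0)+\lambda_h(v\mid1)\le1\qquad\text{for every }v.
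$$

It suffices that no value has probability above one half. The variable may be a vector of covariates.

**Theorem 4.** *Let $\mathcal A=\{0,1\}^2$. Suppose that the first variable is owned by $Y$, satisfies its condition and is diffuse.*

*(a) The law is in $\mathcal C$ if and only if $c(\emptyset)=1$ for each of the two pairs of arms that differ only in $A_D$.*

*(b) If the second variable is owned by $D$, satisfies its condition and is diffuse after each value of the first, then the law is in $\mathcal C$, whatever happens afterwards.*

*The same statements hold with $Y$ and $D$ exchanged.*

Given a hidden variable, a diffuse covariate can reveal the value of its component, and later variables can respond to that value. A similar mechanism underlies the nontestability of instruments for continuous treatments [12, 17].

Long histories also make ties rare, so a continuous baseline covariate is not needed.

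**Corollary 2.** *Suppose that each visit records two consecutive covariates, one owned by each component, whose values have conditional probabilities at most one half. Suppose that the dismissible component conditions hold through visit $k+1$. However they are violated afterwards, every valid test in every design has power at most*

$$
\alpha+\binom n2\,4^{-k}\sum_l\pi_l^2 .
$$

### 6.3. Falsification under bounded overlap

A quantitative form of positivity restores some testable content. For $\Gamma>1$, let $\mathcal D_\Gamma$ consist of the four-arm laws in $\mathcal D$ with $q_a(\omega)\le\Gamma q_{a'}(\omega)$ whenever $a$ and $a'$ differ in one component. Write $q_{xz}$ for the arm $(x,z)$, and $\bar x=1-x$.

**Theorem 5.** *Every law in the convex hull of $\mathcal D_\Gamma$ satisfies*

$$
\Gamma^2q_{xz}(\omega)-\Gamma q_{x\bar z}(\omega)-\Gamma q_{\bar xz}(\omega)+q_{\bar x\bar z}(\omega)\ge0\qquad\text{for all }x,z,\omega. \tag{7}
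$$

*The converse holds under the assumptions of Theorem 4(b).*

*Suppose that these assumptions hold in every stratum and that $L$ is continuous. If (7) holds almost everywhere, no level-$\alpha$ test of the hypothesis that all $q_l\in\mathcal D_\Gamma$ has power above $\alpha$. Otherwise there are level-$\alpha$ tests with power tending to one.*

The proof uses the reduction to randomized response that Kairouz, Oh and Viswanath [18] developed for multi-party differential privacy.

### 6.4. Example: a future prostate cancer trial

Return to the example of Section 1, and consider a four-arm trial of 5,000 patients with $\alpha=0.05$. If $L$ consists of a few coarse categories, ties are abundant and (4) has the usual order $n\delta^2$. If $L$ consists of 30 independent balanced binary covariates, (3) bounds the power by 0.062. If $L$ includes a continuous laboratory value, the power is at most 0.05.

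Suppose instead that there are no baseline covariates, and that two binary covariates, each balanced given the past, are recorded monthly. By Corollary 2, the power against any violation that starts after month 16 is at most 0.062. This includes a violation in which $A_D$ prevents every later cancer death.

## 7. Discussion

A four-arm trial estimates separable effects directly, and it can refute a proposed decomposition. It can refute the further assumption that the measured covariates suffice only to the extent that patients share covariate values. Adding covariates may make that assumption more plausible while making it harder to test.

The proofs of Theorems 1 and 2 use neither the number of components nor the meaning of the variables in the tree. They apply equally to interventionist mediation analyses [2, 3, 5] with finitely many arms and finite-valued post-treatment variables.

Assumptions that link different strata, such as a parametric model, a known smoothness bound or a Markov property, can restore power. A rejection then refutes those assumptions jointly with the dismissible component conditions. Assumptions imposed within each stratum, such as bounded or proportional hazards, do not help when they also hold given the unmeasured cause (Appendix B).

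Three limitations remain. Our results concern tests that control their level at the sample size used, and do not cover merely pointwise asymptotic validity. The constants in Theorem 2 depend on the length of follow-up, and its tests, unlike that of Theorem 1(b), are tailored to the alternative. Finally, for four arms outside the setting of Theorem 4, we describe $\mathcal C$ as a polytope but do not give it in closed form.

## References

1. M. J. Stensrud, J. G. Young, V. Didelez, J. M. Robins and M. A. Hernán. Separable effects for causal inference in the presence of competing events. *J. Amer. Statist. Assoc.*, 2022. arXiv:1901.09472.
2. J. M. Robins and T. S. Richardson. Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*, Oxford University Press, 2010.
3. V. Didelez. Defining causal mediation with a longitudinal mediator and a survival outcome. *Lifetime Data Anal.*, 2019.
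4. M. J. Stensrud, M. A. Hernán, E. J. Tchetgen Tchetgen, J. M. Robins, V. Didelez and J. G. Young. Generalized interpretation and identification of separable effects in competing event settings. arXiv:2004.14824.
5. J. M. Robins, T. S. Richardson and I. Shpitser. An interventionist approach to mediation analysis. arXiv:2008.06019.
6. R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 2020.
7. M. Neykov, S. Balakrishnan and L. Wasserman. Minimax optimal conditional independence testing. *Ann. Statist.*, 2021.
8. I. Kim, M. Neykov, S. Balakrishnan and L. Wasserman. Local permutation tests for conditional independence. *Ann. Statist.*, 2022.
9. D. J. Sutherland. Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.
10. E. Candès, Y. Fan, L. Janson and J. Lv. Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B*, 2018.
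11. J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 1997.
12. J. Pearl. On the testability of causal models with latent and instrumental variables. *Uncertainty in Artificial Intelligence*, 1995.
13. S. Kwon and J. Roth. Testing mechanisms. arXiv:2404.11739.
14. I. Mourifié, M. Henry and R. Méango. Sharp bounds and testability of a Roy model of STEM major choices. *J. Polit. Econ.*, 2020.
15. I. Akhmedov. Refutable exclusion restrictions in competing risks with categorical covariates. arXiv:2609.28866.
16. A. Fine. Hidden variables, joint probability, and the Bell inequalities. *Phys. Rev. Lett.*, 1982.
17. F. F. Gunsilius. Nontestability of instrument validity under continuous treatments. *Biometrika*, 2021.
18. P. Kairouz, S. Oh and P. Viswanath. Secure multi-party differential privacy. *Advances in Neural Information Processing Systems*, 2015.
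19. K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.

## Appendix A. Proof of Lemma 1

A *response type* chooses a next value for every incomplete history and every value of the component that owns it. It determines one complete history in each arm. These histories satisfy (2), and their point masses form a law in $\mathcal D$. Conversely, every family satisfying (2) arises from a response type, because the choices that it prescribes never conflict. Thus $\mathcal C$ is the convex hull of the finitely many laws of response types.

A law of the form (1) results from making all choices independently with probabilities $\lambda_h$. Hence $\mathcal D\subseteq\mathcal C$, and $\mathcal C$ is the convex hull of $\mathcal D$. If the law has positive entries, all $\lambda_h$ can be taken positive. Every type then has positive weight, so the law is in the relative interior. ∎

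By fixing a triangulation of $\mathcal C$, we can choose the weights of the types measurably as a function of the law. We use this below.

To verify the neighborhood claim in Section 5.1, it remains to find the affine hull of $\mathcal C$. Use as affine coordinates the probabilities of being event-free after each indicator. On $\mathcal D$, in arm $(x,z)$, they are

$$
u_x(k-1)\,v_z(k)\quad\text{and}\quad u_x(k)\,v_z(k),\qquad k=1,\dots,K+1,
$$

where $u_x$ and $v_z$ are the products of one minus the hazards of $Y$ and $D$. Here $u_x(0)=1$, and the other quantities range over a set with nonempty interior. These monomials are nonconstant and distinct, except that $v_z(1)$ occurs for both values of $x$. The only affine constraints are therefore that $\Pr(D_1=1)$ does not depend on $x$.

## Appendix B. Proofs of Theorem 1 and Corollary 1

**Lemma 2.** *Let $\mathcal T$ be a set of histories, none of which extends another. Suppose that each $q_l$ is generated, measurably in $l$, as follows. Until a history in $\mathcal T$ is reached, transitions have the form in (1). From $h\in\mathcal T$ onwards, the law $r_{l,h}$ belongs to the set $\mathcal C$ of that subtree. Then every valid test has power at most*

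$$
\alpha+\binom n2\sum_{l:\ q_l\notin\mathcal D}\pi_l^2\max_{a,\ h\in\mathcal T}q_{l,a}(h).
$$

*Proof.* By Lemma 1, write $r_{l,h}=\int_0^1e(l,h,u)\,du$, where $e$ is measurable and takes values in the set $\mathcal D$ of the subtree. Fix $\gamma>0$. Partition the covariate space into blocks: the individual atoms, and finitely many Borel cells of probability at most $\gamma$. Let $B(l)$ be the block containing $l$.

Draw independent uniform variables $U_{B,h}$. Define a population $P^U$ with the same covariate distribution as $Q$. At an atom with $q_l\in\mathcal D$, keep $q_l$. Elsewhere, keep the transitions before $\mathcal T$, and use $e(l,h,U_{B(l),h})$ from $h\in\mathcal T$ onwards. Every $P^U$ is a null population, so the rejection probability averaged over $U$ is at most $\alpha$.

A trial in $Q$ follows the same recipe with a fresh uniform variable for each patient. Reveal each $U_{B,h}$ only when it is first needed. The two trials can then be coupled to coincide until two patients need the same $U_{B,h}$.

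Consider patients $i<j$ in the trial in $Q$. They share a cell with probability at most $\gamma$. They share the atom $l$ with probability $\pi_l^2$. Given this, the earlier records and the assigned arm, patient $j$ reaches the same member of $\mathcal T$ as patient $i$ with probability at most $\max_{a,h\in\mathcal T}q_{l,a}(h)$. Sum over pairs and let $\gamma\downarrow0$. ∎

When $L$ is continuous and $\mathcal T=\{\emptyset\}$, the proof uses only null populations whose stratum laws are among the $e(l,\emptyset,u)$. Any restriction satisfied by those laws may therefore be added to the null hypothesis. If $Q$ arises from an unmeasured baseline cause, we may take them to be the laws given $L$ and that cause.

**Proof of Theorem 1(a).** Apply Lemma 2 with $\mathcal T=\{\emptyset\}$, after changing $q_l$ on a null set. ∎

**Proof of Theorem 1(b).** For a history $h$, a value $v$, and arms with $a_{o(h)}=a'_{o(h)}$, define

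$$
W(q)=q_a(hv)\,q_{a'}(h)-q_{a'}(hv)\,q_a(h). \tag{8}
$$

These finitely many quantities vanish exactly when the relevant transition probabilities agree wherever they are defined, that is, exactly when $q\in\mathcal D$. For two patients $i,j$ with covariates $l$, the statistic

$$
Z_{ij}=1\{A_i=a,A_j=a'\}\big[1\{hv\preceq\omega_i,\ h\preceq\omega_j\}-1\{hv\preceq\omega_j,\ h\preceq\omega_i\}\big] \tag{9}
$$

lies in $[-1,1]$ and has conditional mean $W(q_l)/|\mathcal A|^2$.

We combine two countable families of tests, each with positive levels summing to $\alpha/2$, and reject if any member rejects.

First, describe $\mathcal C$ within the stratum laws by finitely many inequalities $\langle w,q\rangle\le0$. For each such $w$ and each $B$ in a countable algebra generating the Borel sets, apply a one-sided Hoeffding test to the variables $|\mathcal A|1_B(L_i)w(A_i,\omega_i)$. Their mean is $E\{1_B(L)\langle w,q_L\rangle\}$, which is nonpositive under the null. If $\Pr(q_L\notin\mathcal C)>0$, this mean is positive for some $w$ and some Borel set, and by approximation for some $B$ in the algebra. That test has power tending to one.

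Second, condition on all covariates. For each index $i$, arrange the patients with covariates $L_i$ in disjoint pairs. Apply Hoeffding tests of mean zero to the statistics (9), dividing a level $\alpha2^{-i-1}$ equally among them. Suppose that $q_l\notin\mathcal D$ at an atom $l$. Almost surely, the first index with $L_i=l$ is finite and the number of pairs at $l$ tends to infinity. The conditional power therefore tends to one, and so does the unconditional power. ∎

**Proof of Corollary 1.** Use $P^U$ with $\mathcal T=\{\emptyset\}$. The quantity $\psi(P^U)$ is a sum of independent contributions, one per cell, each bounded in absolute value by the probability of its cell. It has mean $\psi(Q)$ and variance at most $\gamma$. By Chebyshev's inequality and the coupling in Lemma 2, the confidence set comes within $t$ of $\psi(Q)$ with $Q$-probability at least $1-\alpha-n^2\gamma-\gamma/t^2$. Let $\gamma\downarrow0$ and then $t\downarrow0$. ∎

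## Appendix C. Proof of Theorem 2

Let $m_l$ be the projection of $q_l$ on $\mathcal C$, and $N_l$ the number of patients at the atom $l$. The letters $c,C$ denote positive constants that depend only on $\eta$, the tree and $\mathcal A$.

### C.1. A prior for one stratum

Fix a stratum and omit $l$. We construct a prior on $\mathcal D$ with mean $m$ whose posterior mean $m^{(j)}$, after any $j$ observations in any arms, satisfies

$$
\|m^{(j)}-q\|\le C\delta\,(2/\eta)^j. \tag{10}
$$

The laws in $\mathcal D$ with all entries at least $\eta/2$ form a compact subset of the relative interior of $\mathcal C$. Choose $\rho>0$ such that $\mathcal C$ contains every point of its affine hull within distance $\rho$ of this subset. Put $\delta_0=\min\{\eta/2,\rho/4\}$.

If $\delta=0$, use the point mass at $q$. If $\delta>\delta_0$, use any prior with mean $m$; then (10) holds because the stratum laws form a bounded set.

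Otherwise, let $p$ be a nearest point of $\mathcal D$. Its entries are at least $\eta/2$, and $\|m-p\|\le\varepsilon+\delta\le2\delta$. With $t=2\delta/\rho\le1/2$, the point $r=p+(m-p)/t$ lies in $\mathcal C$, and

$$
m=(1-t)p+tr.
$$

Give mass $1-t$ to $p$ and mass $t$ to a mixture of response types with mean $r$. Any $j$ observations have likelihood at least $(\eta/2)^j$ under $p$ and at most one under the mixture. The posterior mass of the mixture is thus at most $2t(2/\eta)^j$. This gives (10).

### C.2. Lower bounds

Construct a random null population, independently across blocks. At an atom with $n\pi_l>1$, use a nearest point of $\mathcal D$. At an atom with $n\pi_l\le1$, use the prior of C.1. Off the atoms, use the cells of Lemma 2 with a representation of $m_l$.

As $\gamma\downarrow0$, the law of the trial converges in total variation to a law $M$ under which patients off the atoms have stratum law $m_{L_i}$. A valid test rejects with probability at most $\alpha$ under $M$.

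Under $M$, the predictive law for a patient at an atom is the posterior mean given the earlier patients at that atom. This remains true for adaptive designs, because the priors are independent and the assignment probabilities cancel in Bayes' formula. Let $\hat m_i$ be the predictive stratum law of patient $i$, and $Q_n$ the law of the trial in $Q$. The chain rule, and the bound of Kullback–Leibler divergence by chi-squared divergence, give

$$
\mathrm{KL}(M\,\|\,Q_n)\le\eta^{-1}\sum_{i=1}^nE_M\|\hat m_i-q_{L_i}\|^2.
$$

The sum has three parts.

- Patients off the atoms, and the first patient at each atom with $n\pi_l\le1$, contribute at most $nE\{\varepsilon(L)^2\}$ in total.
- An atom with $n\pi_l>1$ contributes $n\pi_l\delta(l)^2$.
- At an atom with $n\pi_l\le1$, we have $\Pr(N_l\ge j+1)\le(n\pi_l)^{j+1}/(j+1)!$. By (10), its later patients contribute at most

$$
C\delta(l)^2\sum_{j\ge1}\frac{(n\pi_l)^{j+1}(2/\eta)^{2j}}{(j+1)!}\le C'\delta(l)^2(n\pi_l)^2.
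$$

Hence $\mathrm{KL}(M\|Q_n)\le c_2I_n(Q)$. A test with type II error $\beta$ accepts with probability at least $1-\alpha$ under $M$. Data processing gives

$$
(1-\alpha)\log(1/\beta)-\log2\le c_2I_n(Q),
$$

and Pinsker's inequality gives $1-\alpha-\beta\le\{c_2I_n(Q)\}^{1/2}$. These are the two lower bounds.

### C.3. Upper bound

Randomize with equal probabilities and condition on the covariates. Put $b=2|\mathcal A|$ and $\tau=1/(4b^2)$. Suppose that a statistic $X$ has nonpositive mean under the null, has mean $u^2$ under $Q$, and satisfies $|X|\le bu$, where $0\le u\le b$. Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$,

$$
E_Q(1+\tau X)^{-1}\le1-\tau u^2/2. \tag{11}
$$

Given such statistics from disjoint sets of patients, let $T=\prod(1+\tau X)$ and reject when $T\ge1/\alpha$. By Markov's inequality, this test is valid and its type II error is at most $\alpha^{-1}E_Q(1/T)$. We construct one test for each term of (4).

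*First term.* Let $g_l=q_l-m_l$, and use

$$
X_i=|\mathcal A|\,g_{L_i}(A_i,\omega_i)-\langle g_{L_i},m_{L_i}\rangle.
$$

Under a stratum law $p$, its mean is $\langle g_l,p-m_l\rangle$. This is nonpositive for $p\in\mathcal C$ by the projection property, and equals $\varepsilon(l)^2$ for $p=q_l$. Also $|X_i|\le b\,\varepsilon(L_i)$. Averaging (11) over the covariates gives

$$
E_Q(1/T)\le\exp[-\tau nE\{\varepsilon(L)^2\}/2].
$$

*Second term.* At each atom, choose the largest of the quantities (8), and call it $W_l$. It is also the largest in absolute value, since exchanging the arms changes the sign.

We claim that $W_l\ge c\,\delta(l)$. Define $\lambda_h(\cdot\mid x)$ from one reference arm for each value $x$ of the owner. Every transition probability of $q_l$ is within $W_l/\eta^2$ of the corresponding $\lambda_h$. If the tree has depth $d$, each entry of $q_l$ is therefore within $dW_l/\eta^2$ of the law (1). This proves the claim.

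Form $\lfloor N_l/2\rfloor$ disjoint pairs at each atom. Use $X=u_lZ_{ij}$, with $Z_{ij}$ the corresponding statistic (9) and $u_l=W_l/|\mathcal A|^2$. Put $s_l=\tau u_l^2/2$, so that $c\,\delta(l)^2\le s_l\le1$. Then

$$
E_Q(1/T)\le E\prod_le^{-s_l\lfloor N_l/2\rfloor}\le\prod_lE\,e^{-s_l\lfloor N_l/2\rfloor}.
$$

The last step uses the negative association of multinomial counts [19]: the mean of a product of nonnegative nonincreasing functions of distinct counts is at most the product of their means. Countably many atoms are handled by taking limits.

Fix an atom and put $\theta=n\pi_l$. If $\theta\ge4$, then $\lfloor N_l/2\rfloor\ge(N_l-1)/2$ gives

$$
E\,e^{-s_l\lfloor N_l/2\rfloor}\le\exp\{s_l/2-\theta(1-e^{-s_l/2})\}\le e^{-s_l\theta/8}.
$$

If $\theta<4$, then $\Pr(N_l\ge2)\ge\min(\theta,1)^2/(4e)$. For $\theta\le1$ this follows from the formula for $\Pr(N_l=2)$, and for larger $\theta$ by monotonicity. Consequently,

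$$
E\,e^{-s_l\lfloor N_l/2\rfloor}\le1-\tfrac12s_l\Pr(N_l\ge2)\le\exp\{-c\,s_l\min(\theta,\theta^2)\}.
$$

Multiplying over the atoms gives an exponent proportional to the second term of (4). The test for the larger of the two terms attains the upper bound. ∎

## Appendix D. Proof of Theorem 3

We use the following form of the max-flow min-cut theorem. Given measures $\mu_0,\mu_1$ on finite sets and a set of admissible pairs, the largest mass of a measure on admissible pairs with margins at most $\mu_0,\mu_1$ equals the least weight $\mu_0(B_0)+\mu_1(B_1)$ of a *cover*. Here $(B_0,B_1)$ is a cover if every admissible pair has its first member in $B_0$ or its second in $B_1$. For probability measures, any such partial coupling extends to a full coupling.

A pair of complete histories satisfies (2) exactly when they are equal or first diverge at a free history. We show by backward induction that $c(h)$ is the least weight of a cover for the subtree at $h$.

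This is clear for complete histories. If $h$ is not free, no admissible pair joins different branches, so the minimal weights add.

If $h$ is free, every pair joining different branches is admissible. A cover may contain all of one side, and the least weight of such a cover is $\min\{q_0(h),q_1(h)\}$. Otherwise each side has an uncovered history, and all uncovered histories must lie in one common branch $hv$. All other branches are then covered on both sides, and the branch $hv$ needs a cover of its own. These possibilities give (5). Taking $h=\emptyset$ proves the two-arm statements.

Among three arms, one differs from each of the others in a single component. Draw its history first, and then draw the other two from the respective two-arm couplings. Those two arms differ in both components, so (2) imposes nothing between them. ∎

To obtain (6), let $S_b(k)$ be the probability of being event-free through interval $k$, and $g_b(k)$ the probability of a competing event in interval $k$. Let $C_k$ be the value of $c$ at the event-free history through $k$. In (5), the option corresponding to a competing event is at least $\min_bS_b(k)$ and can be dropped. Thus

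$$
C_k=\min\Big\{\min_bS_b(k),\ \ g_0(k+1)+g_1(k+1)+\min_bf_b(k+1)+C_{k+1}\Big\},
$$

with $C_{K+1}=\min_bS_b(K+1)$. Unrolling this recursion and substituting $S_b(k)=1-\sum_{j\le k}\{f_b(j)+g_b(j)\}$ gives (6).

## Appendix E. Proofs of Theorems 4 and 5 and Corollary 2

The two laws of a diffuse variable can be coupled so that the two values always differ. Indeed, a cover of the pairs $v\ne v'$ either contains all of one side or contains all but one value $v$ on both sides. Its weight is at least $1$ in the first case, and at least $2-\lambda_h(v\mid0)-\lambda_h(v\mid1)\ge1$ in the second.

**Proof of Theorem 4.** Necessity in (a) follows from Theorem 3. For sufficiency, choose for each $x$ a coupling of $(\omega^{x0},\omega^{x1})$ satisfying (2). These two histories share their first value $V^x$. Draw $(V^0,V^1)$ so that $V^0\ne V^1$, and then draw each pair conditionally on its first value. Arms with different values of $A_Y$ share only the root, which $Y$ owns. Hence (2) holds for all four arms.

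For (b), fix $x$. Couple the arms $(x,0)$ and $(x,1)$ so that their first values agree and their second values differ, and couple their continuations arbitrarily. They first diverge at a history owned by $D$. Thus $c(\emptyset)=1$, and (a) applies. ∎

**Proof of Corollary 2.** Let $\mathcal T$ consist of the histories just before the two covariates of visit $k+1$. Each has probability at most $4^{-k}$ in every arm and stratum. By Theorem 4(b), each continuation law is in $\mathcal C$. Apply Lemma 2. ∎

**Proof of Theorem 5.** A law in $\mathcal D$ factorizes as $q_{xz}(h)=u_x(h)v_z(h)$, where $u_x$ and $v_z$ collect the factors in (1) owned by $Y$ and $D$. The left side of (7) is then

$$
\{\Gamma u_x(\omega)-u_{\bar x}(\omega)\}\{\Gamma v_z(\omega)-v_{\bar z}(\omega)\}.
$$

In $\mathcal D_\Gamma$, either all four probabilities of $\omega$ vanish, or all are positive and both factors are nonnegative. So (7) holds on $\mathcal D_\Gamma$ and, by linearity, on its convex hull.

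For the converse, put

$$
R=\frac1{\Gamma+1}\begin{pmatrix}\Gamma&1\\1&\Gamma\end{pmatrix},\qquad
R^{-1}=\frac1{\Gamma-1}\begin{pmatrix}\Gamma&-1\\-1&\Gamma\end{pmatrix},
$$

and let $r=(R^{-1}\otimes R^{-1})q$, with the matrices acting on the arm indices. By (7), $r$ is nonnegative. The rows of $R^{-1}$ sum to one, so $r$ is a stratum law.

The law of its first two variables has the form (1), with $R^{-1}$ applied to each pair of transition probabilities. The transformed probabilities are nonnegative at every history that some arm reaches, because $r\ge0$. The columns of $R^{-1}$ also sum to one, so both variables remain diffuse. By Theorem 4(b), $r$ is a mixture of laws $e\in\mathcal D$. Thus $q$ is a mixture of the laws $(R\otimes R)e$.

It remains to show that these laws lie in $\mathcal D_\Gamma$. If $e_{xz}=u_xv_z$, the transformed law is $(Ru)_x(Rv)_z$. The products of $Y$-owned transition probabilities are exactly the nonnegative functions $u$ on histories that satisfy

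- $u(\emptyset)=1$;
- $u(h)=\sum_vu(hv)$ when $Y$ owns $h$;
- $u(hv)=u(h)$ when $D$ owns $h$.

The transition probabilities are recovered as ratios, and are arbitrary where $u(h)=0$. These conditions are preserved by convex combinations, and the same holds for $D$. Hence the transformed law is in $\mathcal D$. Finally, $(Ru)_x\le\Gamma(Ru)_{\bar x}$, and likewise for $v$, so it is in $\mathcal D_\Gamma$.

If (7) holds almost everywhere, Lemma 2 with this representation uses only populations in the restricted null, and bounds the power by $\alpha$. If it fails on a set of positive probability, then one fixed inequality fails on such a set $B$. The Hoeffding test of Appendix B for that inequality and that set has level $\alpha$ and power tending to one. ∎
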